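# The Shortest Valid Intervals for Random-Effects Meta-Analysis: A Closed Form Under Bounded Heterogeneity and a Solution of the Two-Study Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** With few studies, fixed-effect confidence intervals lose coverage under heterogeneity, and intervals that keep their coverage are very wide. We determine how much of this width is unavoidable. Among all procedures that are valid whenever the between-study standard deviation is at most $\tau_{\max}$, we seek the one with the smallest expected width under homogeneity. For any number of studies, any standard errors and any confidence level, we give this interval in closed form for all $\tau_{\max}$ up to an explicit threshold. It widens with Cochran's $Q$ and uses no heterogeneity estimate. A rescaled version is the shortest valid prediction interval. For two studies and the usual confidence levels, we solve the confidence interval problem for every $\tau_{\max}$, including $\tau_{\max}=\infty$. Without a bound, no valid 95% interval improves on the unweighted Student interval by more than 0.002% in expected width, whatever the standard errors and the true heterogeneity. For many studies we find the leading term of the cost of unknown heterogeneity. A valid two-study interval of useful width thus requires outside information on heterogeneity, and we show how best to use an upper bound.

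> **Highlights**
>
> **What is already known**
> - Edgington's method gives intervals that widen when studies disagree, but its nominal coverage assumes homogeneity.
> - Existing two-study random-effects intervals either undercover or are usually too wide to be useful.
>
> **What is new**
> - Under a bound on heterogeneity, the shortest valid confidence and prediction intervals are derived exactly, for arbitrary standard errors.
> - For two studies, the confidence interval problem is solved for all bounds and for no bound.
>
> **Potential impact**
> - Proposed compromises between fixed-effect and random-effects meta-analysis can be compared with an exact optimum.

## 1 Introduction

A meta-analysis of few studies carries little information about how much the true effects vary. The fixed-effect (FE) confidence interval (CI) ignores this variation and can have very low coverage. The Hartung-Knapp (HK) interval [2] allows for it, but with two studies it is usually too wide to support a conclusion. More than half of the meta-analyses of the German institute IQWiG have two studies, and the HK interval stays within the range of the two study CIs in only 6.8% of them [1]. The two-study problem has repeatedly been described as unsolved [1, 3, 4].

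Pawel et al. [1] study a compromise. Edgington's combination of $p$-values gives a CI that widens with the disagreement between the studies, although heterogeneity is never estimated. They compare its width with that of the FE interval, and leave its operating characteristics and the choice of weights to future work. Their study raises a question about all such compromises. If coverage is required under heterogeneity, how narrow can an interval be when the studies are in fact homogeneous, and which interval achieves this?

Several methods guarantee coverage. They include permutation tests [5] and test inversion over the heterogeneity parameter [6]. Student's interval is valid under unequal variances at the usual levels [7]. Zou and Ding [8] bound fixed study biases and find the shortest fixed-width interval centered at the FE estimate. Prediction intervals (PIs) are mostly assessed by approximation and simulation [9]. We know of no earlier result that identifies the shortest valid interval in the random-effects model with unequal standard errors.

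Our lower bound combines Pratt's link between expected width and power [10] with the least favorable distributions of Lehmann and Stein [11]. The closest work is in econometrics. Müller and Watson [12] require coverage under bounded spatial correlation, measure width under independence, and compute lower bounds numerically. Dou [13] derives optimal tests under bounded serial correlation. The difficulty in such problems is to prove that a procedure tuned to one parameter value remains valid at all the others. Our main contribution is two such proofs. Both start from an integral formula used by Bakirov and Székely [7].

Section 2 defines the intervals and states the theorems. Section 3 applies them to two studies and relates them to Edgington's method. The appendices contain the proofs.

## 2 Methods

We observe independent estimates
$$\hat\theta_i\sim \mathrm N(\mu,\ \sigma_i^2+s),\qquad i=1,\dots,k,$$
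where $k\ge2$, the standard errors $\sigma_i>0$ are known, and the heterogeneity variance $s=\tau^2\ge0$ is unknown.

A confidence set $C$ is *valid up to* $\tau_{\max}\in(0,\infty]$ if $\Pr_{\mu,s}(\mu\in C)\ge1-\alpha$ for all $\mu$ and all finite $s\le\tau_{\max}^2$. A prediction set must instead cover the true effect $\theta_{\rm new}\sim\mathrm N(\mu,s)$ of an independent new study. We allow all measurable procedures, including randomized ones and sets that are not intervals. With $|C|$ denoting Lebesgue measure, the criterion is the expected width under homogeneity,
$$\mathcal L(C)=\sup_\mu \mathrm E_{\mu,0}|C|.$$
Let $L^*(\tau_{\max})$ be its infimum over confidence sets valid up to $\tau_{\max}$. The FE interval has width $L_{\rm FE}=2z/\sqrt W$, where $z=\Phi^{-1}(1-\alpha/2)$, $w_i=1/\sigma_i^2$ and $W=\sum_i w_i$.

### 2.1 Intervals that adapt to Cochran's Q

For a working variance $t\ge0$, define
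$$W_t=\sum_i\frac1{\sigma_i^2+t},\qquad \hat\mu_t=\frac1{W_t}\sum_i\frac{\hat\theta_i}{\sigma_i^2+t},\qquad Q_t=\sum_i\frac{(\hat\theta_i-\hat\mu_t)^2}{\sigma_i^2+t}.$$
Then $Q=Q_0$ is Cochran's statistic, and $Q\ge Q_t$. Let $\nu_1,\dots,\nu_{k-1}$ be the positive eigenvalues of $\operatorname{diag}(w)-ww^\top/W$. Throughout, $Z_0,Z_1,\dots$ are independent standard normal variables. Define the critical value $c_t$ by
$$\Pr\Big(Z_0^2-t\sum_j\nu_jZ_j^2>c_t\Big)=\alpha. \tag{1}$$
The intervals we study are
$$\mathrm{CI}_t=\hat\mu_t\pm\sqrt{\frac{Q-Q_t+c_t}{W_t}},\qquad \mathrm{PI}_t=\hat\mu_t\pm\sqrt{\Big(t+\frac1{W_t}\Big)(Q-Q_t+c_t)}. \tag{2}$$
They are empty if $Q-Q_t+c_t<0$. Equivalently, $\mathrm{CI}_t=\{m:T_t(m)\le c_t\}$, where
$$T_t(m)=\sum_i\frac{(\hat\theta_i-m)^2}{\sigma_i^2+t}-Q=W_t(\hat\mu_t-m)^2-(Q-Q_t).$$
At $t=0$ this is the FE interval. The expected width of $\mathrm{CI}_t$ under homogeneity is
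$$L(t)=\frac2{\sqrt{W_t}}\ \mathrm E\Big(c_t+\sum_j\frac{t\nu_j}{1+t\nu_j}Z_j^2\Big)_+^{1/2}. \tag{3}$$

The critical value decreases continuously and strictly from $c_0=z^2$ to $-\infty$. We call the solution $t^\circ$ of $c_t=0$ the *threshold*. For $t\le t^\circ$ the intervals are never empty, and $c_t$ can be computed from the one-dimensional integral (7).

Let $q_{k-1}$ be the $1-\alpha/2$ quantile of Student's distribution with $k-1$ degrees of freedom. Each $\nu_j$ lies between the smallest and the largest $w_i$, so
$$\frac{q_{k-1}}{\sqrt{k-1}}\min_i\sigma_i\ \le\ \sqrt{t^\circ}\ \le\ \frac{q_{k-1}}{\sqrt{k-1}}\max_i\sigma_i .$$
The threshold is therefore large when studies are few (Table 1).

### 2.2 Optimality under bounded heterogeneity

Requiring coverage at a single heterogeneity value already limits the width.

**Proposition 1.** *Let $t>0$. If a confidence set $C$ has coverage at least $1-\alpha$ at $s=t$ for all $\mu$, then $\mathcal L(C)\ge L(t)$. If $C$ is translation equivariant, equality holds only when $C$ agrees with $\mathrm{CI}_t$ up to null sets. The same holds for prediction sets, with $\mathrm{PI}_t$ and $L(t)\sqrt{1+tW_t}$.*

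Up to the threshold, coverage at all smaller heterogeneity values costs nothing more.

**Theorem 1.** *Let $k\ge2$, $\sigma_1,\dots,\sigma_k>0$ and $\alpha\in(0,1)$ be arbitrary, and let $t=\tau_{\max}^2\le t^\circ$. Then $\mathrm{CI}_t$ and $\mathrm{PI}_t$ are valid up to $\tau_{\max}$, with coverage exactly $1-\alpha$ at $s=t$. They minimize $\mathcal L$ among all valid confidence sets and prediction sets, respectively. In particular, $L^*(\tau_{\max})=L(\tau_{\max}^2)$.*

Proposition 1 is proved in Appendix B and Theorem 1 in Appendix C. The proof also shows that $\mathrm{CI}_t$ contains every estimate $\hat\mu_s$ with $0\le s\le t$, including the FE estimate.

### 2.3 Large or unrestricted heterogeneity

For two studies the solution extends to every bound.

**Theorem 2.** *Let $k=2$ and $\alpha\le1/3$, with arbitrary standard errors. Then $L(t)$ has a unique maximizer $t^*$, and $t^\circ\le t^*<\infty$. For every $\tau_{\max}\in(0,\infty]$, the interval $\mathrm{CI}_t$ with $t=\min\{\tau_{\max}^2,t^*\}$ is valid up to $\tau_{\max}$ and minimizes $\mathcal L$. In particular, $\mathrm{CI}_{t^*}$ is the shortest interval that is valid for all heterogeneity.*

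The proof is in Appendix D. The optimal width stops growing at $t^*$, so a larger bound is of no more use than no bound.

The same happens for any $k$ when all standard errors equal $\sigma$. In that case $t^\circ=\sigma^2q_{k-1}^2/(k-1)$ and $\mathrm{CI}_{t^\circ}$ is Student's interval, which coincides with the HK interval and is valid for all $s$. By Proposition 1 it is optimal for all $\tau_{\max}^2\ge t^\circ$. This special case is essentially contained in the classical theory [10, 11].

**Table 1.** Threshold and unavoidable width for equal standard errors and $\alpha=0.05$.

| Number of studies $k$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\sqrt{t^\circ}/\sigma$ | 12.71 | 3.04 | 1.84 | 1.39 | 0.75 |
| $L^*(\infty)/L_{\rm FE}$ | 5.17 | 1.95 | 1.50 | 1.33 | 1.12 |

With many studies of unequal precision, the width at the threshold is also the unrestricted optimum, to second order.

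**Theorem 3.** *Fix $\alpha\in(0,1)$ and let $k\to\infty$ with $\max_i\sigma_i/\min_i\sigma_i$ bounded. Put $k_{\rm eff}=W^2/\sum_iw_i^2$. Then, uniformly in $\tau_{\max}^2\in[t^\circ,\infty]$,*
$$L^*(\tau_{\max})=L(t^\circ)\{1+o(1/k)\}=L_{\rm FE}\Big\{1+\frac{z^2}{4k_{\rm eff}}+o(1/k)\Big\}.$$

Validity is meant exactly here, and only the width is approximated. Appendix E gives the proof.

## 3 Application to two-study meta-analysis

For two studies, $\nu_1=2/(\sigma_1^2+\sigma_2^2)$ and $t^\circ=q_1^2(\sigma_1^2+\sigma_2^2)/2$, where $q_1=\cot(\pi\alpha/2)$. At the 95% level, Theorem 1 therefore covers every bound up to 12.7 times the root mean square of the two standard errors.

### 3.1 Comparison with Student's interval

The unweighted Student interval
$$\frac{\hat\theta_1+\hat\theta_2}2\pm q_1\frac{|\hat\theta_1-\hat\theta_2|}2$$
ignores the standard errors. Without a bound on heterogeneity, this loses almost nothing, and the statement is not confined to homogeneity.

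**Corollary 1.** *Let $k=2$ and $\alpha\in(0,1)$. Every confidence set $C$ that is valid for all heterogeneity satisfies, for every $s\ge0$,*
$$\sup_\mu\mathrm E_{\mu,s}|C|\ \ge\ \sqrt{1-\rho_s^2\sin^4(\pi\alpha/2)}\ \ q_1\,\mathrm E_{\mu,s}|\hat\theta_1-\hat\theta_2|,\qquad \rho_s=\frac{\sigma_1^2-\sigma_2^2}{\sigma_1^2+\sigma_2^2+2s}. \tag{4}$$
*For $\alpha<1/2$, Student's interval is valid for all heterogeneity and has expected width $q_1\mathrm E_{\mu,s}|\hat\theta_1-\hat\theta_2|$.*

For $\alpha=0.05$ the square root in (4) exceeds $0.99998$. Taking $s=0$ and $r=\sigma_1/\sigma_2$ gives
$$\frac{L^*(\infty)}{L_{\rm FE}}\ \ge\ 5.17\,\frac{r+1/r}{2}.$$
The great width of valid two-study intervals thus cannot be removed by better heterogeneity estimators or better weights.

### 3.2 Comparison with Edgington's method

Inequality (4) limits what any compromise can achieve. Suppose that the standard errors are equal and that a procedure has the expected width of the 95% FE interval under homogeneity. Solving (4) for the level shows that its worst-case coverage is at most
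$$\frac2\pi\arctan\big(1.96\sqrt{\pi/2}\big)\approx0.754.$$

Under a bound, the optimal interval has several features that Pawel et al. [1] value in Edgington's method. Its width increases with $Q$. For $t\le t^\circ$ it contains $\hat\theta_1$ exactly when
$$\frac{(\hat\theta_1-\hat\theta_2)^2}{\sigma_2^2+t}\le\frac{(\hat\theta_1-\hat\theta_2)^2}{\sigma_1^2+\sigma_2^2}+c_t,$$
so it always contains both estimates if $\tau_{\max}\ge\max\{\sigma_1,\sigma_2\}$.

Its center uses the weights $1/(\sigma_i^2+\tau_{\max}^2)$. When $\tau_{\max}^2=\sigma_1\sigma_2$, these are proportional to $1/\sigma_i$, the weights of Edgington's point estimate [14]. That estimate is therefore the optimal center for this particular bound.

### 3.3 Example

Appendix A of [1] considers estimates $0.2$ and $-3.2$ with standard errors $1.3$ and $0.79$. For illustration we take $\tau_{\max}^2=(\sigma_1^2+\sigma_2^2)/2$, that is, $\tau_{\max}=1.08$. Then $t\nu_1=1$ and $c_t=3.19$.

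**Table 2.** 95% intervals in the example.

| Method | Interval | Coverage guaranteed for |
|---|---|---|
| Fixed-effect | $-3.61$ to $-0.96$ | $\tau=0$ |
| Edgington [1] | $-3.80$ to $1.19$ | $\tau=0$ |
| $\mathrm{CI}_t$ | $-4.39$ to $0.60$ | $\tau\le\tau_{\max}$ |
| $\mathrm{PI}_t$ (for $\theta_{\rm new}$) | $-5.47$ to $1.69$ | $\tau\le\tau_{\max}$ |
| Student | $-23.1$ to $20.1$ | all $\tau$ |

For these data $\mathrm{CI}_t$ is about as wide as Edgington's interval, and it carries a guarantee under heterogeneity.

## 4 Discussion

We have determined the smallest expected width under homogeneity that is compatible with coverage under bounded heterogeneity. The optimal intervals lead from the FE interval to intervals of Student type as the bound grows. For two studies, the unrestricted problem has a negative answer, since Student's interval is almost unimprovable. With a bound the answer is constructive. Collections of past meta-analyses, already used to specify heterogeneity priors [15], could inform the bound. It must be chosen without looking at the effect estimates.

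The results have limitations. They assume normal random effects and known standard errors. Except in Corollary 1, width is optimized at homogeneity, where the optimal interval is generally conservative. For $t>t^\circ$ the interval $\mathrm{CI}_t$ can be empty, so for two studies without a bound we would report Student's interval in place of $\mathrm{CI}_{t^*}$.

Finally, we have not found the exact optimum for $k\ge3$ unequal studies with $\tau_{\max}^2>t^\circ$. There, Proposition 1 gives the lower bound $\sup_{t\le\tau_{\max}^2}L(t)$, and Theorem 3 gives the asymptotic value.

## Appendix A Distributional facts

Write $y=\hat\theta-\mu\mathbf 1$ and $\Sigma_s=\operatorname{diag}(\sigma_i^2+s)$. The following representation is standard [16, 17]. Choose a $k\times(k-1)$ matrix $H$ with orthonormal columns orthogonal to $\mathbf 1$, such that $H^\top\Sigma_0H$ is diagonal. The contrasts $X=H^\top\hat\theta$ satisfy $Q_t=X^\top(H^\top\Sigma_tH)^{-1}X$. Taking $t=0$ identifies the diagonal entries as $1/\nu_j$. Hence $\min_iw_i\le\nu_j\le\max_iw_i$, the $X_j$ are independent $\mathrm N(0,1/\nu_j+s)$, and
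$$Q=\sum_j\nu_jX_j^2,\qquad Q-Q_t=\sum_j\frac{t\nu_j^2}{1+t\nu_j}X_j^2. \tag{5}$$
Under heterogeneity $s$, the estimate $\hat\mu_s\sim\mathrm N(\mu,1/W_s)$ is independent of $X$.

At $s=0$, equation (5) gives (3). At $s=t$ it gives
$$T_t(\mu)\ \overset d=\ Z_0^2-t\sum_j\nu_jZ_j^2, \tag{6}$$
so $\mathrm{CI}_t$ has coverage exactly $1-\alpha$ there. So does $\mathrm{PI}_t$, because $\hat\mu_t-\theta_{\rm new}$ is then $\mathrm N(0,t+1/W_t)$ and independent of $X$.

Craig's formula [18] states that $\Pr(Z_0^2>x)=\frac2\pi\int_0^{\pi/2}e^{-x/(2\sin^2\phi)}d\phi$ for $x\ge0$. Substitute $u=1/\sin^2\phi$, put $x=c+\sum_j\lambda_jZ_j^2$, and take expectations. For $c\ge0$ and $\lambda_j>0$ we obtain
$$\Pr\Big(Z_0^2-\sum_j\lambda_jZ_j^2>c\Big)=\frac1\pi\int_1^\infty\frac{e^{-cu/2}}{\sqrt{\prod_j(1+u\lambda_j)}}\ \frac{du}{u\sqrt{u-1}}. \tag{7}$$
The case $c=0$ is used in [7].

## Appendix B The lower bound on width

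We prove Proposition 1 for both targets together. The target is $\mu+\xi$, where $\xi\sim\mathrm N(0,\kappa t)$ is independent of the data. Here $\kappa=0$ for confidence sets and $\kappa=1$ for prediction sets.

Let $h$ be the density of $\hat\theta-(\mu+\xi)\mathbf 1$ at $s=t$, and let $f$ be the density of $y$ at $s=0$. Put
$$g_M(x)=\int_{-M}^Mf(x-v\mathbf 1)\,dv,\qquad g=\lim_{M\to\infty}g_M.$$
By Appendix A,
$$h(x)\propto\exp\Big\{-\frac{Q_t(x)}2-\frac{\hat\mu_t(x)^2}{2(\kappa t+1/W_t)}\Big\},\qquad g(x)\propto e^{-Q(x)/2}.$$
There is therefore a constant $K>0$ such that $\mathcal A=\{h\ge Kg\}$ has the following property: $m$ lies in the corresponding interval (2) exactly when $\hat\theta-m\mathbf 1\in\mathcal A$. Consequently $\int_{\mathcal A}h=1-\alpha$. By Fubini's theorem, $\int_{\mathcal A}g$ is the expected width of that interval under homogeneity.

Let $\varphi(x,m)$ be the probability that the competing set $C$ contains $m$ when the data are $x$. Integrate the coverage condition over $|\mu|\le N$, discard the event $|\xi|>M$, and substitute $m=\mu+\xi$. This gives
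$$2N\{1-\alpha-\Pr(|\xi|>M)\}\le\int_{|m|\le N+M}\int\varphi(x+m\mathbf 1,m)\,h(x)\,dx\,dm.$$
Pointwise, $\varphi h\le K\varphi g_M+(h-Kg_M)_+$. Moreover,
$$\int_{|m|\le N+M}\int\varphi(x+m\mathbf 1,m)\,g_M(x)\,dx\,dm\le\int_{|\mu|\le N+2M}\mathrm E_{\mu,0}|C|\,d\mu\le2(N+2M)\,\mathcal L(C).$$
Divide by $2N$, let $N\to\infty$, and then let $M\to\infty$. By dominated convergence,
$$1-\alpha\le K\mathcal L(C)+\int(h-Kg)_+=K\mathcal L(C)+1-\alpha-K\int_{\mathcal A}g.$$
Thus $\mathcal L(C)\ge\int_{\mathcal A}g$.

If $C$ is equivariant, then $\varphi(x+m\mathbf 1,m)=\varphi_0(x)$, with $\int\varphi_0h\ge1-\alpha$ and $\mathcal L(C)=\int\varphi_0g$. Equality in the bound forces $\varphi_0(h-Kg)=(h-Kg)_+$ almost everywhere. Since $\{h=Kg\}$ is a null set, $\varphi_0$ is the indicator of $\mathcal A$ almost everywhere. ∎

## Appendix C Coverage under bounded heterogeneity

Given Proposition 1 and Appendix A, Theorem 1 follows once we prove coverage for $0\le s\le t\le t^\circ$.

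### C.1 The distribution of the test statistic

In this subsection $t>0$ and $s\ge0$ are arbitrary. Put $d_i=tw_i$ and $D=\sum_id_i$. Expanding $Q$ gives $T_t(\mu)=y^\top Ay$, where
$$A=\frac{ww^\top}W-\operatorname{diag}(a),\qquad a_i=\frac{w_id_i}{1+d_i}. \tag{8}$$
Since $T_t(\mu)=W_t(\hat\mu_t-\mu)^2-(Q-Q_t)$, equation (5) shows that $A$ has one positive and $k-1$ negative eigenvalues. Hence, under heterogeneity $s$,
$$T_t(\mu)\ \overset d=\ \ell\Big(Z_0^2-\sum_j\lambda_jZ_j^2\Big),$$
where $\ell>0$ and $-\ell\lambda_j<0$ are the eigenvalues of $A\Sigma_s$. Write $G_{t,s}(u)=\prod_j(1+u\lambda_j)$. At $s=t$ we have $\ell=1$ and $\lambda_j=t\nu_j$, by (6).

Define
$$b_i=a_i(\sigma_i^2+s)=\frac{d_i(1+sw_i)}{1+d_i},\qquad \beta_i=\frac{b_i}{\ell}.$$
We have $w_i^2(\sigma_i^2+s)/W=b_i(1+d_i)/D$, so the matrix determinant lemma gives
$$\det(I-vA\Sigma_s)=\frac1D\prod_i(1+vb_i)\Big\{\sum_i\frac{1+d_i}{1+vb_i}-k\Big\}.$$
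At $v=u/\ell$ the left side equals $(1-u)G_{t,s}(u)$. Therefore
$$(u-1)\,G_{t,s}(u)=\frac1D\,P_\beta(u)\,S_\beta(u), \tag{9}$$
where
$$P_\beta(u)=\prod_i(1+u\beta_i),\qquad S_\beta(u)=k-\sum_i\frac{1+d_i}{1+u\beta_i}.$$
Both factors are positive for $u>1$, and $\beta=d$ when $s=t$. Setting $u=1$ in (9) gives $S_\beta(1)=0$, that is,
$$\sum_ie_i=0,\qquad e_i=\frac{\beta_i-d_i}{1+\beta_i}. \tag{10}$$

For $u>1$, put $x_i=(1+\beta_i)/(1+u\beta_i)$ and $x_i'=(1+d_i)/(1+ud_i)$. The inequality $\log v\ge1-1/v$ and a direct subtraction give, respectively,
$$\log\frac{P_\beta(u)}{P_d(u)}\ge u\sum_ie_ix_i,\qquad S_\beta(u)-S_d(u)=u\sum_ie_ix_ix_i'. \tag{11}$$

### C.2 The confidence interval

Now let $s\le t$ and put $p=s/t\in[0,1]$. Then
$$b_i=p\,d_i+(1-p)\frac{d_i}{1+d_i},\qquad \frac{b_i}{d_i}=p+\frac{1-p}{1+d_i}\le1.$$
If $\ell>1$, then $\beta_i<d_i$ for all $i$, which contradicts (10). Hence $\ell\le1$.

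Order the studies so that $d_1\le\dots\le d_k$. The last display shows that $\beta_i$ is nondecreasing in $i$ and that $\beta_i/d_i$ is nonincreasing. So there is an index $i_0$ with $e_i\ge0$ for $i\le i_0$ and $e_i\le0$ for $i>i_0$. By (10), every nonincreasing sequence $(v_i)$ satisfies
$$\sum_ie_iv_i=\sum_ie_i(v_i-v_{i_0})\ge0.$$

For $u>1$ the function $v\mapsto(1+v)/(1+uv)$ is positive and decreasing. Thus $(x_i)$ and $(x_ix_i')$ are nonincreasing, and both sums in (11) are nonnegative. By (9),
$$G_{t,s}(u)\ge G_{t,t}(u)\qquad\text{for all }u>1.$$
Since $t\le t^\circ$, we have $c_t/\ell\ge c_t\ge0$. Formula (7) now yields
$$\Pr_{\mu,s}(\mu\notin\mathrm{CI}_t)=\frac1\pi\int_1^\infty\frac{e^{-c_tu/(2\ell)}}{\sqrt{G_{t,s}(u)}}\frac{du}{u\sqrt{u-1}}\le\frac1\pi\int_1^\infty\frac{e^{-c_tu/2}}{\sqrt{G_{t,t}(u)}}\frac{du}{u\sqrt{u-1}}=\alpha.$$

### C.3 The prediction interval

Let $R$ be the half-width of $\mathrm{CI}_t$ and let $\Delta=\hat\mu_t-\hat\mu_s$. Both are functions of $X$. For $s\le t$,
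$$\sum_i\frac{(\hat\theta_i-\hat\mu_s)^2}{\sigma_i^2+t}\le Q_s\le Q.$$
So $T_t(\hat\mu_s)\le0\le c_t$. Hence $\hat\mu_s\in\mathrm{CI}_t$, that is, $|\Delta|\le R$.

Put $\gamma=(1+tW_t)^{-1/2}\le1$. The CI covers when $|\hat\mu_t-\mu|\le R$, and the PI covers when $\gamma|\hat\mu_t-\theta_{\rm new}|\le R$. Given $X$,
$$\hat\mu_t-\mu\sim\mathrm N\Big(\Delta,\frac1{W_s}\Big),\qquad \gamma(\hat\mu_t-\theta_{\rm new})\sim\mathrm N\Big(\gamma\Delta,\ \frac1{W_s}\cdot\frac{1+sW_s}{1+tW_t}\Big).$$
The second variance is at most the first, because $sW_s$ increases with $s$. The probability that a normal variable lies in $[-R,R]$ decreases with the absolute value of its mean. If the mean lies in $[-R,R]$, it also decreases with the variance. The PI therefore has at least the coverage of the CI. This proves Theorem 1. ∎

## Appendix D Two studies

Write $F_t(s)=\Pr_{\mu,s}(\mu\notin\mathrm{CI}_t)$. This function is jointly continuous in $t>0$ and $s\ge0$, because $c_t$ is continuous and $T_t(\mu)$ has a continuous distribution.

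### D.1 Coverage beyond the threshold

**Lemma 1.** *Let $k=2$, $\alpha\le1/3$ and $t\ge t^\circ$. If $0\le s_1<s_2<s_3$, then $F_t(s_2)\ge\min\{F_t(s_1),F_t(s_3)\}$.*

*Proof.* Put $B=-A$ and $c=-c_t\ge0$. By (8),
$$B_{11}=w_1d_1\frac{d_2-1}{(1+d_1)D},$$
and symmetrically for $B_{22}$. Since $d_i\ge t^\circ/(\sigma_1^2+\sigma_2^2)=q_1^2/2\ge3/2$, we have $\operatorname{tr}B>0$.

Write the eigenvalues of $B\Sigma_s$ as $1/v$ and $-\eta/v$, with $v,\eta>0$. By (7), the coverage is
$$\Pr(y^\top By\ge c)=\frac1\pi\int_1^\infty\exp\Big\{-\frac{cvu}2-\frac12\log(1+u\eta)\Big\}\frac{du}{u\sqrt{u-1}}. \tag{12}$$

The number $v$ is the largest eigenvalue of $\Sigma_s^{-1}B^{-1}$, so
$$v=\max_{x\ne0}\frac{x^\top B^{-1}x}{x^\top\Sigma_sx}.$$
It is continuous and strictly decreasing in $s$, and we may use it as the parameter. The matrix $B^{-1}-v\Sigma_s$ is negative semidefinite and singular. Since $\Sigma_s=\Sigma_0+sI$, this means
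$$vs=\lambda_{\max}(B^{-1}-v\Sigma_0),$$
which is a convex function of $v$. Taking the trace of $B\Sigma_s$ gives
$$\eta=1-v\operatorname{tr}(B\Sigma_0)-vs\operatorname{tr}B,$$
so $\eta$ is concave in $v$.

The exponent in (12) is therefore convex in $v$, and so is the coverage. On an interval, a convex function is at most the larger of its values at the endpoints. The claim follows. ∎

### D.2 Proof of Theorem 2

Let $J$ be the set of $t>0$ such that $F_t(s)\le\alpha$ for all $s\le t$. By Theorem 1, $J$ contains $(0,t^\circ]$. The set $J$ is bounded. Indeed, for $t\in J$ the interval is nonempty with probability at least $1-\alpha$ under homogeneity. This requires $\Pr(\chi_1^2\ge-c_t)\ge1-\alpha$, whereas $c_t\to-\infty$.

Define $t^*=\sup\{t:(0,t]\subset J\}$. Then $t^\circ\le t^*<\infty$, and $t^*\in J$ by continuity. There are $t_n\downarrow t^*$ with $t_n\notin J$. For each $n$, some $s_n<t_n$ satisfies
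$$F_{t_n}(s_n)>\alpha=F_{t_n}(t_n).$$
Lemma 1 then gives $F_{t_n}(s)\le\alpha$ for all $s>t_n$. Letting $n\to\infty$ gives $F_{t^*}(s)\le\alpha$ for all $s>t^*$. So $\mathrm{CI}_{t^*}$ is valid for all heterogeneity.

It follows that $\mathrm{CI}_t$ with $t=\min\{\tau_{\max}^2,t^*\}$ is valid up to $\tau_{\max}$. Every valid competitor has coverage at least $1-\alpha$ at $s=t$, so Proposition 1 gives optimality.

Finally, apply Proposition 1 at an arbitrary $t>0$ with $C=\mathrm{CI}_{t^*}$. This gives $L(t)\le L(t^*)$, with equality only if the two intervals agree almost everywhere. Where it is positive, the squared half-width of $\mathrm{CI}_t$ is affine in $Q$ with slope $t\nu_1/\{(1+t\nu_1)W_t\}$. This slope increases strictly with $t$, so equality forces $t=t^*$. ∎

### D.3 Proof of Corollary 1

First let $s=0$ and $t=t^\circ$. Put $V=\sigma_1^2+\sigma_2^2$, so that $V+2t=V(1+q_1^2)$. Then
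$$Q-Q_t=\frac{q_1^2}{1+q_1^2}\,\frac{(\hat\theta_1-\hat\theta_2)^2}V,\qquad \frac1{W_t}=\frac{V(1+q_1^2)}4\Big\{1-\frac{\rho_0^2}{(1+q_1^2)^2}\Big\}.$$
Since $c_t=0$ and $1/(1+q_1^2)=\sin^2(\pi\alpha/2)$, the right side of (4) equals $L(t^\circ)$. Proposition 1 proves (4) for $s=0$. For general $s$, apply this result to the model with within-study variances $\sigma_i^2+s$.

The validity of Student's interval is known (see [7]), and for two studies it can be checked directly. The ratio $(y_1+y_2)/(y_1-y_2)$ is Cauchy with location $\rho_s$ and scale $\sqrt{1-\rho_s^2}$. For $q_1>1$, its absolute value exceeds $q_1$ with probability
$$\frac1\pi\arctan\frac{2q_1\sqrt{1-\rho_s^2}}{q_1^2-1}\le\frac1\pi\arctan\frac{2q_1}{q_1^2-1}=\alpha.\qquad∎$$

## Appendix E Many studies

We prove Theorem 3. After rescaling, $1/K\le w_i\le K$ for a fixed $K$. Implied constants and the positive constants $C_1,C_2,\dots$ depend only on $K$ and $\alpha$. For $\tau_{\max}^2\ge t^\circ$, Proposition 1 gives $L(t^\circ)\le L^*(\tau_{\max})\le L^*(\infty)$. It remains to expand $L(t^\circ)$ and to bound $L^*(\infty)$ from above.

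### E.1 The width at the threshold

Put $\omega=1/k_{\rm eff}$, which is of order $1/k$. Let $\lambda_j=t^\circ\nu_j$ and $\Lambda=\sum_j\lambda_j$. The $\lambda_j$ are within a bounded factor of each other, so $\sum_j\lambda_jZ_j^2/\Lambda\to1$ in probability. Equation (1) then forces $\Lambda\to z^2$.

Taking traces gives $\sum_j\nu_j=W(1-\omega)$ and $\sum_j\nu_j^2=\omega W^2+O(1)$. Hence
$$t^\circ W\to z^2,\qquad \sum_j\lambda_j^2=z^4\omega+o(1/k).$$

The weighted sums of $Z_j^2$ below have third absolute central moment $O(k^{-3/2})$. A fixed deviation from their mean has exponentially small probability. Second-order Taylor expansions of their expected functions therefore have error $o(1/k)$.

Let $\psi(x)=\Pr(Z_0^2>x)$, so that $\psi''(x)/\psi'(x)=-(1+1/x)/2$. Equation (1) becomes $\alpha=\psi(\Lambda)+\psi''(\Lambda)\sum_j\lambda_j^2+o(1/k)$, which gives
$$\Lambda=z^2\{1+(z^2+1)\omega/2\}+o(1/k).$$
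Up to $o(1/k)$, the sum in (3) has mean $\Lambda-z^4\omega$ and variance $2z^4\omega$. The expectation of its square root is thus $z(1-z^2\omega/4)+o(1/k)$. Also $W_{t^\circ}=W\{1-z^2\omega+o(1/k)\}$. Substitution in (3) gives
$$L(t^\circ)=L_{\rm FE}\{1+z^2\omega/4+o(1/k)\}.$$

### E.2 An interval that attains this width

Let $I_t=\{m:T_t(m)\le0\}$. These intervals grow with $t$. Set
$$\varepsilon=k^{-9/8},\qquad \delta=k^{-1/3},\qquad t=(1+\varepsilon)t^\circ,\qquad t'=Mt^\circ,$$
where $M\ge2$ is a constant chosen below. Define $C=I_t$ if $Q\le k(1+\delta)$, and $C=I_{t'}$ otherwise.

*Width.* Replacing $t^\circ$ by $t$ multiplies each of $Q-Q_t$ and $1/W_t$ by at most $1+\varepsilon$. So $\mathrm E_{\mu,0}|I_t|\le(1+\varepsilon)L(t^\circ)$. Under homogeneity $Q\sim\chi^2_{k-1}$, so the second case has probability at most $\exp(-C_1k^{1/3})$, and $\mathrm E|I_{t'}|^2\le4\,\mathrm EQ/W_{t'}=O(1)$. The Cauchy-Schwarz inequality gives $\mathcal L(C)\le L(t^\circ)\{1+o(1/k)\}$.

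*Coverage for $s>3K\delta$.* By (8), $\mu\notin I_{t'}$ implies
$$\Big(\sum_iw_iy_i\Big)^2>\frac{t'W}{1+t'K}\sum_iw_i^2y_i^2.$$
Given the $|y_i|$, the signs of the $y_i$ are independent and symmetric. Hoeffding's inequality [19] bounds the probability of this event by $2\exp[-t'W/\{2(1+t'K)\}]$. Since $t'W\to Mz^2$ and $t'\to0$, a large fixed $M$ makes this at most $\alpha/2$ for large $k$.

By (5), $Q$ is stochastically larger than $(1+3\delta)\chi^2_{k-1}$. Hence $\Pr\{Q\le k(1+\delta)\}\to0$ uniformly in these $s$, and the noncoverage of $C$ is at most $\alpha/2+o(1)$.

*Coverage for $s\le3K\delta$.* Since $C\supset I_t$, it suffices to treat $I_t$. We use the notation of Appendix C.1. Here $d_i$ is of order $1/k$ and $b_i/d_i=1+O(\delta)$. By (10), $\ell$ lies between the smallest and the largest $b_i/d_i$. Thus $\beta_i=d_i\{1+O(\delta)\}$ and $e_i=O(\delta/k)$.

Let $1<u\le U=k^{1/12}$. By (10), we may subtract $1$ from $x_i$ and from $x_ix_i'$ in (11). These differences are $O\{(u-1)/k\}$, so both right sides in (11) are $O\{\delta u(u-1)/k\}$. Also
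$$S_d(u)=(u-1)\sum_i\frac{d_i}{1+ud_i}\ge C_2(u-1).$$
It follows from (9) that
$$\log G_{t,s}(u)\ge\log G_{t,t}(u)-O(k^{-5/4}u).$$
On the other hand,
$$\log\frac{G_{t,t}(u)}{G_{t^\circ,t^\circ}(u)}=\sum_j\log\Big(1+\frac{\varepsilon ut^\circ\nu_j}{1+ut^\circ\nu_j}\Big)\ge C_3\varepsilon u.$$
Since $k^{-5/4}=o(\varepsilon)$, for large $k$ we have $G_{t,s}(u)\ge e^{C_4\varepsilon}G_{t^\circ,t^\circ}(u)$ on $(1,U]$. For $u>U$, monotonicity in $u$ gives
$$G_{t,s}(u)\ge G_{t,s}(U)\ge G_{t^\circ,t^\circ}(U)\ge e^{C_5U}.$$
Formula (7) with $c=0$ now yields
$$\Pr_{\mu,s}(\mu\notin I_t)\le\alpha e^{-C_4\varepsilon/2}+e^{-C_5U/2}\le\alpha$$
for large $k$.

So for all large $k$ the interval $C$ is valid for all heterogeneity, and $L^*(\infty)\le L(t^\circ)\{1+o(1/k)\}$. ∎
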